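# A Direct Proof of Exact Unlearning for Gibbs Supervised Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the exact unlearning theorem of Bermudez, Perlaza, and Esnaola is proved by one change of measure followed by one division. The proof needs no formula for nested Gibbs measures, no absolute continuity argument, and no inversion of a Radon–Nikodym derivative. It covers every $\sigma$-finite reference measure and every measurable loss, and the existence of the unlearned algorithm becomes a conclusion instead of a hypothesis. The underlying cancellation is the one known from Bayesian unlearning, carried out here on sets and before normalization. As byproducts, the reweighting formula is recovered, and the variational problem behind the method is shown to have a solution exactly when the retrained algorithm has finite expected risk on the removed data.

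## I. Introduction

Machine unlearning asks how a trained algorithm should be modified when some of its training data are withdrawn [1], [2]. The modification is *exact* if it yields the same distribution on the models as training on the remaining data. For Gibbs algorithms, which arise from empirical risk minimization with relative entropy regularization (ERM-RER) [3], an exact method is given by Bermudez, Perlaza, and Esnaola [4, Theorem 1]. A second Gibbs measure is built from the withdrawn data, with the trained algorithm as its reference measure and a suitable negative regularization factor.

The proof in [4] has three stages. First, a formula for the normalized density of one Gibbs measure nested in another is invoked [4, Theorem 2], with its proof deferred to a research report. Second, a chain of four absolute continuity relations is established using [3]. Third, the multiplicative inverse and chain rules for Radon–Nikodym derivatives (see [5]) are applied. Nesting is studied more generally in [6] and [7], and the unlearning theorem reappears as a corollary in [7].

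The contribution of this work is a self-contained proof that replaces these three stages with a single identity between measures. Evaluated on the whole set of models, the identity shows that the unlearned algorithm exists. Evaluated on an arbitrary set, it shows that unlearning is exact.

The cancellation behind this identity is not new. Nguyen, Low, and Jaillet [8, Sec. 3.1] recover a retrained Bayesian posterior by dividing by the likelihood of the erased data. The closest earlier work is that of Montcho, Rue, and Filippone [9, Proposition 2 and Corollary 2], who do the same for the loss-based posteriors of Bissiri, Holmes, and Walker [10]. Their statements concern prior probability densities and assume a finite normalizing constant, although the value of that constant as a ratio also appears in [9, Eq. (31)]. The simplification claimed here is relative to the route through nested Gibbs measures. Relative to the density calculations in [8] and [9], the algebra is the same and is not shorter. The gain over them is only that it is arranged to prove the full statement of [4] without those assumptions.

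Sections II and III fix the notation and define Gibbs algorithms. Section IV states and proves the theorem, and then treats its variational form and reweighting. Section V contains final remarks.

## II. Supervised Machine Learning

Let $\mathcal M\subseteq\mathbb R^d$ be the set of models, with its Borel $\sigma$-field, and let $\mathcal Z=\mathcal X\times\mathcal Y$ be the set of labeled patterns. The loss $\ell:\mathcal Z\times\mathcal M\to[0,+\infty)$ is Borel measurable.

Three datasets are fixed throughout: the dataset $\boldsymbol z_1\in\mathcal Z^{n_1}$ to be unlearned; the dataset $\boldsymbol z_2\in\mathcal Z^{n_2}$ to be retained; and their concatenation $\boldsymbol z_0$, of size $n_0=n_1+n_2$, where $n_1,n_2\geq1$. For $k\in\{0,1,2\}$, the $i$-th point of $\boldsymbol z_k$ is written $(x_{k,i},y_{k,i})$, and the empirical risk is

$$
\mathsf L_k(\boldsymbol\theta)\triangleq\frac1{n_k}\sum_{i=1}^{n_k}\ell(x_{k,i},y_{k,i},\boldsymbol\theta).\tag{1}
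$$

Splitting the sum over $\boldsymbol z_0$ into its two parts gives

$$
n_0\mathsf L_0=n_1\mathsf L_1+n_2\mathsf L_2.\tag{2}
$$

A trained algorithm is identified with a probability measure on $\mathcal M$.

## III. Gibbs Algorithms

**Definition 1 (Gibbs probability measure).** Let $S$ be a $\sigma$-finite measure on $\mathcal M$, let $\mathsf L:\mathcal M\to\mathbb R$ be measurable, and let $\lambda\neq0$. The $(\mathsf L,S,\lambda)$-Gibbs probability measure assigns to each Borel set $\mathcal A\subseteq\mathcal M$ the probability

$$
\frac1C\int_{\mathcal A}e^{-\mathsf L/\lambda}\,\mathrm dS,\qquad\text{where}\quad C\triangleq\int_{\mathcal M}e^{-\mathsf L/\lambda}\,\mathrm dS.\tag{3}
$$

It is said to *exist* if $0<C<+\infty$.

This is [4, Definition 3], integrated over $\mathcal A$, for a fixed dataset. That definition asks for a finite normalizing constant on every dataset of the given size, whereas only the datasets at hand matter here.

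The main proof uses one fact about integrals. If $p\geq0$ is measurable and $P(\mathcal A)=\int_{\mathcal A}p\,\mathrm dS$ for all $\mathcal A$, then for all measurable $g\geq0$,

$$
\int_{\mathcal A}g\,\mathrm dP=\int_{\mathcal A}g\,p\,\mathrm dS,\tag{4}
$$

whether or not the two sides are finite [11, Theorem 1.29]. For indicator functions, (4) is the hypothesis on $P$. Linearity and monotone convergence give the general case.

## IV. Main Result

Fix a $\sigma$-finite measure $Q$ on $\mathcal M$. The following measures are considered.

| Algorithm | Measure | Gibbs parameters | Constant in (3) |
|---|---|---|---|
| Original | $P_0$ | $(\mathsf L_0,Q,\lambda_0)$ | $C_0$ |
| Unlearned | $P_1$ | $(\mathsf L_1,P_0,\lambda_1)$ | $C_1$ |
| Retrained | $P_2$ | $(\mathsf L_2,Q,\lambda_2)$ | $C_2$ |

As in [4], the factors $\lambda_0$ and $\lambda_2$ are positive, and $P_0$ and $P_2$ are taken to exist. Their existence is automatic when $Q$ is a probability measure. Nothing is assumed about $P_1$.

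The next statement is [4, Theorem 1], with the existence of $P_1$ added to its conclusion.

**Theorem 1 (Exact unlearning).** *If*

$$
\lambda_1=-\frac{n_0}{n_1}\lambda_0\quad\text{and}\quad\lambda_2=\frac{n_0}{n_2}\lambda_0,\tag{5}
$$

*then $P_1$ exists and $P_1=P_2$. In particular, $\frac{\mathrm dP_1}{\mathrm dP_2}(\boldsymbol\theta)=1$ for all $\boldsymbol\theta\in\operatorname{supp}Q$.*

### A. Proof of Theorem 1

Dividing (2) by $n_0\lambda_0$ and using (5) gives $\mathsf L_0/\lambda_0+\mathsf L_1/\lambda_1=\mathsf L_2/\lambda_2$. Hence, by (4), every Borel set $\mathcal A$ satisfies

$$
\int_{\mathcal A}e^{-\mathsf L_1/\lambda_1}\,\mathrm dP_0
=\frac1{C_0}\int_{\mathcal A}e^{-\mathsf L_2/\lambda_2}\,\mathrm dQ
=\frac{C_2}{C_0}\,P_2(\mathcal A).\tag{6}
$$

Taking $\mathcal A=\mathcal M$ gives $C_1=C_2/C_0\in(0,+\infty)$, so $P_1$ exists. Dividing (6) by $C_1$ gives $P_1(\mathcal A)=P_2(\mathcal A)$. $\blacksquare$

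*Remark.* A Radon–Nikodym derivative is determined only up to null sets, and $P_1=P_2$ means that the constant $1$ is a version of $\mathrm dP_1/\mathrm dP_2$. It is also the version obtained from the explicit Gibbs densities used in [4], since at every point of $\mathcal M$,

$$
\frac{e^{-\mathsf L_1/\lambda_1}}{C_1}\cdot\frac{e^{-\mathsf L_0/\lambda_0}}{C_0}\cdot\frac{C_2}{e^{-\mathsf L_2/\lambda_2}}=\frac{C_2}{C_0C_1}=1.
$$

The remaining subsections are not needed for Theorem 1. They recover the variational form and the reweighting formula that accompany it in [4].

### B. Variational Form

In [4], the measure $P_1$ is introduced as the maximizer, over probability measures $P\ll Q$, of

$$
\mathsf J(P)\triangleq\mathsf R(P)+\lambda_1D(P\|P_0),\tag{7}
$$

where $\mathsf R(P)\triangleq\int\mathsf L_1\,\mathrm dP$ and $D(P\|S)\triangleq\int\log\frac{\mathrm dP}{\mathrm dS}\,\mathrm dP$. Since $\lambda_1<0$, the objective is undefined when $\mathsf R(P)$ and $D(P\|P_0)$ are both infinite. The following corollary accounts for this case. Its identity (8) is the counterpart of [8, Proposition 2] and [9, Eq. (17)].

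**Corollary 2.** *Under (5), $\mathsf J(P)$ is defined if and only if $\mathsf R(P)<+\infty$, and then*

$$
\mathsf J(P)=\lambda_1D(P\|P_2)-\lambda_1\log C_1.\tag{8}
$$

*If $\mathsf R(P_2)<+\infty$, then $P_2$ is the unique maximizer of $\mathsf J$. Otherwise, $\mathsf J$ has no maximizer.*

*Proof:* Let $f\triangleq-\mathsf L_1/\lambda_1\geq0$. Gibbs densities are positive, so $P\ll Q$ implies $P\ll P_0$ and $P\ll P_2$. Let $u\triangleq\mathrm dP/\mathrm dP_0$.

The inequality $t\log t\geq t-1$, at $t=ue^{-f}$, gives $uf\leq u\log u-u+e^f$. Integrating with respect to $P_0$ yields

$$
\frac{\mathsf R(P)}{|\lambda_1|}\leq D(P\|P_0)-1+C_1.
$$

Thus $\mathsf R(P)=+\infty$ forces $D(P\|P_0)=+\infty$, which proves the first claim.

By Theorem 1, $\mathrm dP_2/\mathrm dP_0=e^f/C_1$. Therefore, $P$-almost surely,

$$
\log u=\log\frac{\mathrm dP}{\mathrm dP_2}+f-\log C_1.
$$

When $\mathsf R(P)<+\infty$, integrating with respect to $P$ and multiplying by $\lambda_1$ gives (8).

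Recall that $D(P\|P_2)\geq0$, with equality if and only if $P=P_2$. Hence $\mathsf J\leq-\lambda_1\log C_1$ on its domain, with equality exactly at $P_2$, if $P_2$ lies in that domain.

It remains to show that this bound is always the supremum. For large $m$, let $P$ be $P_2$ conditioned on $\{\mathsf L_1\leq m\}$. Then $\mathsf R(P)\leq m$, and $D(P\|P_2)=-\log P_2(\mathsf L_1\leq m)$ tends to $0$ as $m\to\infty$. $\blacksquare$

The variational statements in [6] and [7] are made conditional on the existence of a solution. Corollary 2 determines when that condition holds for (7). It can fail, as the next example shows.

*Example.* Let $Q$ be the standard Cauchy measure on $\mathcal M=\mathbb R$, and let $\ell(x,y,\theta)=(y-x\theta)^2$. Let $\boldsymbol z_1$ and $\boldsymbol z_2$ consist of the single points $(1,0)$ and $(0,0)$, respectively. Then $\mathsf L_1(\theta)=\theta^2$ and $\mathsf L_2=0$, so Theorem 1 gives $P_1=P_2=Q$. However, $\mathsf R(Q)=+\infty$, so (7) has no maximizer.

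### C. Reweighting Data Points in ERM-RER

Now drop (5), and let $\lambda_1\neq0$ be arbitrary. By (2),

$$
h\triangleq\frac{\mathsf L_0}{\lambda_0}+\frac{\mathsf L_1}{\lambda_1}
=\frac1{\lambda_0}\left(\Big(\frac{\lambda_0}{\lambda_1}+\frac{n_1}{n_0}\Big)\mathsf L_1+\frac{n_2}{n_0}\mathsf L_2\right),\tag{9}
$$

and the first equality in (6) becomes

$$
\int_{\mathcal A}e^{-\mathsf L_1/\lambda_1}\,\mathrm dP_0=\frac1{C_0}\int_{\mathcal A}e^{-h}\,\mathrm dQ.\tag{10}
$$

Hence $P_1$ exists if and only if $\int e^{-h}\,\mathrm dQ<+\infty$. In that case, dividing (10) by its value at $\mathcal A=\mathcal M$ gives

$$
\frac{\mathrm dP_1}{\mathrm dQ}=\frac{e^{-h}}{\int e^{-h}\,\mathrm dQ},\tag{11}
$$

which is [4, Theorem 2].

It follows from (11) that $P_1=P_2$ if and only if $h-\mathsf L_2/\lambda_2$ is constant $Q$-almost everywhere. If $1$, $\mathsf L_1$, and $\mathsf L_2$ are linearly independent modulo $Q$-null sets, comparing coefficients in (9) shows that this happens only under (5). A related necessity argument appears in [9, Sec. 3.4].

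## V. Conclusions and Final Remarks

Exact unlearning for Gibbs algorithms has been derived from the additivity of the total loss in (2) and a single use of the integration rule in (4). Normalizing last makes the existence of the unlearned algorithm and its equality with the retrained one two readings of the same identity (6). Little room is left for further shortening: by Section IV-C, the only algebraic step of the proof is, up to an additive constant and a null set, equivalent to the conclusion. Relative entropy enters only in the variational interpretation, which needs a finite-risk condition that the theorem itself does not.

## References

[1] Y. Cao and J. Yang, "Towards making systems forget with machine unlearning," in *Proc. IEEE Symposium on Security and Privacy*, 2015.

[2] A. Ginart, M. Guan, G. Valiant, and J. Zou, "Making AI forget you: Data deletion in machine learning," in *Advances in Neural Information Processing Systems*, vol. 32, 2019.

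[3] S. M. Perlaza, G. Bisson, I. Esnaola, A. Jean-Marie, and S. Rini, "Empirical risk minimization with relative entropy regularization," *IEEE Transactions on Information Theory*, vol. 70, no. 7, pp. 5122–5161, 2024.

[4] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Machine unlearning for Gibbs supervised learning algorithms," arXiv:2609.29409, 2026.

[5] Y. Bermudez, G. Bisson, I. Esnaola, and S. M. Perlaza, "Proofs for folklore theorems on the Radon-Nikodym derivative," arXiv:2501.18374, 2025.

[6] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Equivalence between nested Gibbs measures and log-linear combinations of Gibbs measures," arXiv:2609.19988, 2026.

[7] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "A unified framework for training-dataset aggregation and exact machine unlearning via Gibbs probability measures," arXiv:2611.05544, 2026.

[8] Q. P. Nguyen, B. K. H. Low, and P. Jaillet, "Variational Bayesian unlearning," in *Advances in Neural Information Processing Systems*, vol. 33, pp. 16025–16036, 2020.

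[9] H. Montcho, H. Rue, and M. Filippone, "Coherent information deletion: Bayesian, generalized Bayesian and possibilistic unlearning," arXiv:2602.09061, 2026.

[10] P. G. Bissiri, C. C. Holmes, and S. G. Walker, "A general framework for updating belief distributions," *Journal of the Royal Statistical Society, Series B*, vol. 78, no. 5, pp. 1103–1130, 2016.

[11] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York: McGraw-Hill, 1987.
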